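# Consistency of Hard-Margin SVMs and Their Ensembles with Slowly Varying Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label noise is usually handled by softening the margin of the support vector machine (SVM) or by stopping its training early. Either way, a parameter has to be tuned. We show that, as far as consistency is concerned, one fixed continuous kernel can replace both devices. Consider a scale mixture $k$ of Gaussian kernels such that $1-k$ is slowly varying at distance zero. In every dimension, and for every distribution with a bounded input density, the hard-margin SVM is then Bayes consistent, although it fits all the noisy labels. Its clipped output even converges to the conditional mean of the label. The ensemble of partially trained SVMs, obtained by multiplicative updates with a fixed learning rate of at most $1/2$, is also consistent, uniformly over all stopping times beyond any diverging threshold. Conversely, for mixtures whose tail satisfies a doubling condition with exponent $\nu$, slow variation is necessary in every dimension $d>2\nu$. The results are asymptotic and give no rates.

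## 1 Introduction

The hard-margin SVM must fit every training label, including the wrong ones. It is therefore generally considered unsuitable for noisy data. The classical consistency theorem concerns the soft-margin SVM, with a tradeoff parameter adjusted to the sample size [Steinwart, 2002].

Tsang and Kwok [2007] proposed a way around this parameter. They train the hard-margin SVM by the multiplicative updates of [Cristianini *et al.*, 1999], interpret the process as boosting of Parzen window classifiers, and predict with the ensemble of all the iterates. In their experiments, the ensemble resists overfitting. However, it approaches the hard-margin SVM as training continues, so the stopping time takes over the role of the tradeoff parameter. The standard consistency theorems for boosting likewise limit the length of training [Zhang and Yu, 2005; Bartlett and Traskin, 2007]. Can one dispense with both the soft margin and the stopping rule?

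Experiments show that interpolating kernel classifiers can be accurate [Belkin *et al.*, 2018], but the theory in fixed dimension is largely negative. Interpolation is inconsistent for regression with the Laplace kernel [Rakhlin and Zhai, 2019], with Sobolev norms [Buchholz, 2022; Karhadkar *et al.*, 2026], and with further translation-invariant kernels [Beaglehole *et al.*, 2023]. The positive results change the setting. Haas *et al.* [2023] obtain consistent regression by adding to the kernel a spike that is tuned to the sample size. Devroye *et al.* [1998] use a Parzen-type estimate with an unbounded window. Bartlett *et al.* [2020] show that eigenvalues of order $1/(j\ln^2 j)$ make least-squares interpolation consistent when the features are independent and sub-Gaussian. Mallinar *et al.* [2022] predict the same for kernels from a Gaussian model of the features.

In this paper, we answer the question for the SVM itself, with a fixed continuous kernel and no model of the features. Let $k$ be a scale mixture of Gaussian kernels, and write $k(\mathbf x,\mathbf x')=1-\psi(\|\mathbf x-\mathbf x'\|)$. The deciding property is *slow variation*: $\psi(2u)/\psi(u)\to1$ as $u\to0$. For distributions with a bounded input density, we prove the following.

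1. If $\psi$ is slowly varying, the hard-margin SVM is Bayes consistent (Theorem 1).
2. The ensemble with a fixed learning rate of at most $1/2$ is then consistent however long it is trained, provided that the number of rounds tends to infinity (Theorem 2).
3. Suppose that $\psi$ is not slowly varying, that the mixture has finite smoothness $\nu$ in the sense of (5) below, and that $d>2\nu$. Then the SVM is inconsistent whenever the labels are noisy but informative on a set of positive probability (Theorem 3).

To our knowledge, no fixed continuous kernel was previously known to have either of the first two properties. The split into a smooth part and a spiky part follows [Bartlett *et al.*, 2020; Haas *et al.*, 2023]. Our margin bound has the Moreau-envelope form that Zhou *et al.* [2022] proved for Gaussian features. Here it comes from slow variation, which provides a suitable split of the same kernel at every sample size.

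Section 2 treats the hard-margin SVM, and Section 3 the ensemble. The converse is proved in Section 4, and Section 5 concludes.

## 2 Hard-Margin SVM with a Slowly Varying Kernel

Section 2.1 gives the setting and the first theorem. Section 2.2 bounds the norm needed to fit the labels, and Section 2.3 bounds the test loss by the norm. The two bounds meet in Section 2.4.

### 2.1 Kernels and Distributions

Throughout, the kernel is

$$k(\mathbf x,\mathbf x')=\int e^{-s\|\mathbf x-\mathbf x'\|^2}dM(s)=1-\psi(\|\mathbf x-\mathbf x'\|),\tag{1}$$

where $M$ is a probability measure on $[0,\infty)$ that is not concentrated at $0$. Write $\bar M(s)=M((s,\infty))$, and let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. We use three standard facts.

- If $k=k_1+k_2$, then $\|f\|^2$ is the minimum of $\|f_1\|_{k_1}^2+\|f_2\|_{k_2}^2$ over all decompositions $f=f_1+f_2$ [Aronszajn, 1950].
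- The kernel (1) is strictly positive definite, and $H$ is dense in $C_0(\mathbb R^d)$ [Sriperumbudur *et al.*, 2011].
- The function $\psi$ is slowly varying if and only if $\bar M$ is positive and $\bar M(2s)/\bar M(s)\to1$ as $s\to\infty$. In that case $\psi(u)\sim\bar M(u^{-2})$ [Bingham *et al.*, 1987, Corollary 8.1.7].

An explicit slowly varying example is

$$k(\mathbf x,\mathbf x')=\frac{l}{1+l},\qquad l=\ln\Big(1+\frac1{\|\mathbf x-\mathbf x'\|^2}\Big),\tag{2}$$

with $k(\mathbf x,\mathbf x)=1$. To see that it has the form (1), note that $\phi(t)=1+\ln(1+t)$ is a complete Bernstein function. Hence so is $1/\phi(1/t)$ [Schilling *et al.*, 2012, Chapter 7], and $1-1/\phi(1/t)$ is completely monotone. The same argument applies with $\ln(1+l)$ in place of $l$. This second kernel satisfies the stronger condition $\psi(u^2)/\psi(u)\to1$.

The training set $\{(\mathbf x_i,y_i)\}_{i=1}^m$ consists of independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Put

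$$\mu(\mathbf x)=E[Y\mid X=\mathbf x],\qquad v=\sqrt{1-\mu^2},\qquad\sigma^2=Ev(X)^2.$$

Let $\operatorname{err}(f)$ be the test error of $\operatorname{sign}f$, and $\operatorname{err}^*$ the Bayes error. Write $[t]_B$ for $t$ clipped to $[-B,B]$. The hard-margin SVM is

$$\hat f=\arg\min\{\|f\|:\ y_if(\mathbf x_i)\ge1,\ i=1,\dots,m\}.\tag{3}$$

Up to scaling, this is the $\rho$-SVM of [Tsang and Kwok, 2007]. Its dual optimum $\rho^*$ is the minimum of $\|\sum_i\alpha_iy_ik(\mathbf x_i,\cdot)\|^2$ over the probability simplex. By duality, $\hat f=\sum_i\beta_iy_ik(\mathbf x_i,\cdot)$ with $\beta_i\ge0$ and $\sum_i\beta_i=\|\hat f\|^2=1/\rho^*$.

Problem (3) is infeasible when an input is repeated with both labels, so some condition on $X$ is needed. We require that, for an independent copy $X'$ and some $a\in(0,d]$,

$$P(\|X-X'\|\le u)\le Cu^a\quad\text{for all }u>0.\tag{4}$$

**Assumption A.** Condition (4) holds, together with one of the following.

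(i) The function $\psi$ is slowly varying. For every $\epsilon>0$, some set of probability at least $1-\epsilon$ can be covered by $O(u^{-a})$ sets of diameter $u$, as $u\to0$.

(ii) $\psi(u^2)/\psi(u)\to1$ as $u\to0$.

Every bounded density meets the distributional conditions of (i), with $a=d$. So do bounded densities on compact smooth submanifolds of dimension $a$. Case (ii), which also implies slow variation, needs nothing beyond (4). Nothing is assumed about $\mu$, and the learner does not know $a$.

**Theorem 1.** *For a kernel (1) under Assumption A, the following limits hold in probability as $m\to\infty$:*

$$\operatorname{err}(\hat f)\to\operatorname{err}^*,\qquad E\big([\hat f(X)]_1-\mu(X)\big)^2\to0,\qquad\frac{\psi(m^{-1/a})}{m\rho^*}\to\sigma^2 .$$

Expectations over the test point $(X,Y)$ are conditional on the training set. Constants $C$ may change from line to line but do not depend on $m$. Set

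$$r=m^{-1/a},\qquad\tau=\bar M(r^{-2}),\qquad\|f\|_\tau^2=\frac{\tau}{m}\|f\|^2 .$$

Every fixed $g\in H$ satisfies $\|g\|_\tau\to0$.

### 2.2 Interpolation by Spikes

We start with a packing estimate.

**Lemma 1.** *Let $r,\gamma>0$ and $L\ge2$. Suppose that $t_i\in(0,1]$ and that $\|\mathbf x_i-\mathbf x_j\|\ge rt_i$ for all $j\ne i$. Put $w_i=rt_i^{1+\gamma}/L$. Then, for every $\mathbf x$,*

$$\sum_{i:\,\|\mathbf x-\mathbf x_i\|\ge rt_i}\exp\Big(\frac{\|\mathbf x-\mathbf x_i\|}{r}-\frac{\|\mathbf x-\mathbf x_i\|^2}{w_i^2}\Big)\le\epsilon_L:=\frac{C(d,\gamma)}{L}.$$

*Proof.* Rescale so that $r=1$, and let $u_i=\|\mathbf x-\mathbf x_i\|\ge t_i$. Then $u_i\le u_i^2/(2w_i^2)$. The $i$th term is therefore at most

$$C(w_i/u_i)^{d+1}\le CL^{-1}t_i^d\chi(u_i),\qquad\chi(u)=\min(1,u)^{1+\gamma}u^{-d-1}.$$

The open balls $B(\mathbf x_i,t_i/2)$ are disjoint. On the $i$th ball, $\chi(\|\cdot-\mathbf x\|)$ is within a constant factor of $\chi(u_i)$. The sum is thus at most $CL^{-1}\int_{\mathbb R^d}\chi(\|\mathbf z\|)d\mathbf z$, and the integral is finite. $\square$

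From now on, let $t_i=\min(1,\min_{j\ne i}\|\mathbf x_i-\mathbf x_j\|/r)$ and $\tau_i=\bar M(w_i^{-2})$. The tail $\bar M$ is positive for all kernels in our theorems. Define the spikes

$$b_i(\mathbf x)=\frac1{\tau_i}\int_{s>w_i^{-2}}e^{-s\|\mathbf x-\mathbf x_i\|^2}dM(s).$$

They satisfy $b_i(\mathbf x_i)=1$ and $0\le b_i(\mathbf x)\le e^{-\|\mathbf x-\mathbf x_i\|^2/w_i^2}$.

**Lemma 2.** *Let $\epsilon_L\le1/2$. For each $\boldsymbol\xi\in\mathbb R^m$ there is a unique function $I\boldsymbol\xi=\sum_i\theta_ib_i$ taking the values $\xi_i$ at the $\mathbf x_i$, and*

$$\|I\boldsymbol\xi\|^2\le(1+\epsilon_L)\sum_i\theta_i^2/\tau_i .$$

*Let $\omega$ be a positive constant or a positive multiple of $e^{-\|\cdot-\mathbf z\|/r}$. If $|\xi_i|\le\omega(\mathbf x_i)$ for all $i$, then $|\theta_i-\xi_i|\le2\epsilon_L\omega(\mathbf x_i)$ for all $i$.*

*Proof.* By Lemma 1, the matrix $[b_j(\mathbf x_i)]$ differs from the identity by at most $\epsilon_L$ in the operator norm induced by $\max_i|\xi_i|/\omega(\mathbf x_i)$. The Neumann series gives existence, uniqueness and the last claim.

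Now split $M$ at all the thresholds $w_i^{-2}$. Aronszajn's formula gives $\|I\boldsymbol\xi\|^2\le\sum_{i,j}\theta_i\theta_jG_{ij}$, where

$$G_{ij}=\frac1{\tau_i\tau_j}\int_{s>\max(w_i^{-2},w_j^{-2})}e^{-s\|\mathbf x_i-\mathbf x_j\|^2}dM(s)\le\frac{b_j(\mathbf x_i)}{\tau_i}.$$

This matrix is symmetric and nonnegative, and its $i$th row sum is at most $(1+\epsilon_L)/\tau_i$. The bound follows from $2\theta_i\theta_j\le\theta_i^2+\theta_j^2$. $\square$

We say that $k$ has *finite smoothness $\nu>0$* if

$$\bar M(2s)\ge2^{-\nu}\bar M(s)>0\quad\text{for all large }s.\tag{5}$$

A slowly varying kernel satisfies (5) for every $\nu>0$.

**Lemma 3.** *Assume (4) and (5) with $2\nu(1+\gamma)<a$, and fix $L$. Then $\tau/\tau_1$ is uniformly integrable as $m\to\infty$. If $\psi$ is slowly varying, it converges to $1$ in mean.*

*Proof.* By (4) and a union bound, $P(t_1<t)\le Ct^a$. By (5), $\tau/\tau_1\le2^\nu L^{2\nu}t_1^{-2\nu(1+\gamma)}$ for large $m$. This gives uniform integrability. Since $1/t_1$ is bounded in probability, slow variation gives $\tau/\tau_1\to1$ in probability. $\square$

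Under Assumption A, take $\gamma=1$ and let $L=L_m\to\infty$ slowly enough that $\tau/\tau_1$ still converges to $1$ in mean. For a bounded measurable $\xi(\mathbf x,y)$, let $I\xi$ interpolate the values $\xi(\mathbf x_i,y_i)$. Then

$$\|I\xi\|_\tau^2\le E\xi(X,Y)^2+o_P(1),\qquad E|I\xi(X)|=o_P(1).\tag{6}$$

The first statement follows from Lemma 2 and the law of large numbers. For the second, the $\theta_i$ are bounded, and by (4) the unconditional mean of $\sum_ib_i(X)$ is at most $mEe^{-L^2\|X-X'\|^2/r^2}\le CL^{-a}$.

### 2.3 A Margin Bound

The next result compares the test loss with the training loss. It is essential that the norm term carries no extra constant factor.

**Proposition 1.** *Under Assumption A, fix $B,B',\Lambda>0$. Let $\ell(\mathbf x,y,t)$ be bounded, measurable and uniformly Lipschitz in $t$, and let it depend on $t$ only through $[t]_B$. Then, uniformly over $\|f\|_\tau\le B'$,*

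$$E\ell(X,Y,f(X))\le\frac1m\sum_{i=1}^m\sup_t\big\{\ell(\mathbf x_i,y_i,t)-\Lambda(t-f(\mathbf x_i))^2\big\}+\Lambda\|f\|_\tau^2+o_P(1).\tag{7}$$

*Proof.* Fix $\epsilon\in(0,1)$ and then a large $R$. Split $M$ at $s_0=R^4/r^2$, so that $k=k_{\rm lo}+k_{\rm hi}$. Decompose $f=f_{\rm lo}+f_{\rm hi}$ accordingly, with each part of norm at most $\|f\|$ in its own space.

*The spiky part.* We have $k_{\rm hi}(\mathbf x,\mathbf x')\le\tau e^{-s_0\|\mathbf x-\mathbf x'\|^2}$. Consider points $\mathbf z_j$ at mutual distances at least $r/R$. Apply Lemma 1 with scale $r/R$, all $t_j=1$ and $L=R$. It shows that the Gram matrix of $k_{\rm hi}$ on these points has norm at most $(1+C/R)\tau$. Hence

$$\sum_jf_{\rm hi}(\mathbf z_j)^2\le(1+C/R)\,m\|f\|_\tau^2 .\tag{8}$$

Call a point of a sample *isolated* if no other point of that sample is within distance $r/R$. In a fresh sample of size $\lceil R^{a/2}\rceil m$, each point fails to be isolated with probability at most $CR^{-a/2}$. Applying (8) to the isolated points and averaging over that sample gives $E\min(1,f_{\rm hi}(X)^2)\le CR^{-a/2}$. Replacing $f$ by $f_{\rm lo}$ thus changes the left side of (7) by at most $CR^{-a/4}$.

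*The smooth part.* Let $\bar r=r$ in case (i), and $\bar r=m^{-1/d}$ in case (ii). In both cases $\bar r\ge r$ and $\psi(R\bar r)\sim\bar M(s_0)\sim\tau$. Also, for large $m$, a region of probability at least $1-\epsilon$ can be partitioned into $J\le C_\epsilon R^{-a}m$ cells of diameter at most $R\bar r$. We ignore the loss outside this region, at an expected cost of $C\epsilon$.

Choose a point in each cell, and let $\mathbf z(\mathbf x)$ be the point chosen in the cell of $\mathbf x$. Then

$$f_{\rm lo}(\mathbf x)=f_{\rm lo}(\mathbf z(\mathbf x))+\langle f_{\rm lo},\mathbf e(\mathbf x)\rangle,\qquad\mathbf e(\mathbf x)=k_{\rm lo}(\mathbf x,\cdot)-k_{\rm lo}(\mathbf z(\mathbf x),\cdot).$$

For large $m$,

$$\|\mathbf e(\mathbf x)\|^2\le2\int_{s\le s_0}(1-e^{-sR^2\bar r^2})dM\le2\big[\psi(R\bar r)-(1-e^{-R})\bar M(s_0)\big]\le3e^{-R}\tau .$$

The set of vectors $(\langle f_{\rm lo},\mathbf e(\mathbf x_i)\rangle)_i$ therefore has Gaussian width at most $Cme^{-R/2}$. Sudakov's inequality bounds the logarithm of the covering number at radius $\delta$ by $C(\text{width}/\delta)^2$ [Vershynin, 2018]. At radius $\epsilon\sqrt m$, this is at most $Cme^{-R}/\epsilon^2$.

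Fix a center of this cover, add an arbitrary function that is constant on each cell, and clip. The resulting class is bounded and has pseudo-dimension at most $J$. It can therefore be covered at radius $\epsilon\sqrt m$ by $(C/\epsilon)^{CJ}$ vectors [Haussler, 1995].

Altogether, the loss vectors have a cover of radius $C\epsilon\sqrt m$ and size $e^{m\kappa}$, where $\kappa=\kappa(\epsilon,R)\to0$ as $R\to\infty$. Symmetrization and the maximal inequality for a finite class show that

$$\sup_f\Big|E\ell(X,Y,f_{\rm lo}(X))-\frac1m\sum_i\ell(\mathbf x_i,y_i,f_{\rm lo}(\mathbf x_i))\Big|$$

has mean at most $C(\epsilon+\sqrt\kappa)$ for large $m$.

*Combining the parts.* The loss $\ell(\mathbf x_i,y_i,f_{\rm lo}(\mathbf x_i))$ exceeds the $i$th supremum in (7) by at most $\min(\Lambda f_{\rm hi}(\mathbf x_i)^2,\,2\sup|\ell|)$. For the isolated training points, use (8). The others form a fraction with mean at most $CR^{-a}$. Now let $m\to\infty$, $R\to\infty$ and $\epsilon\to0$, in this order. $\square$

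### 2.4 Consistency

Apply Proposition 1 with $\ell=(y-[t]_1)^2$ and $\Lambda=1$. If $y_if(\mathbf x_i)\ge1$, then $[f(\mathbf x_i)]_1=y_i$ and the $i$th supremum is zero. Otherwise it is at most $4$. Thus

$$\sigma^2+E\big([f(X)]_1-\mu(X)\big)^2\le\|f\|_\tau^2+\frac4m\#\{i:y_if(\mathbf x_i)<1\}+o_P(1).\tag{9}$$

This holds uniformly over all of $H$, because it is trivial when $\|f\|_\tau>2$.

*Proof of Theorem 1.* For a fixed $g\in H$, the function $g+I(y-g)$ is feasible in (3). By (6), $\|\hat f\|_\tau^2\le E(Y-g(X))^2+o_P(1)$. Since $g$ can approximate $\mu$ in mean square, $\|\hat f\|_\tau^2\le\sigma^2+o_P(1)$.

Comparing with (9) gives the second and third limits. The first follows from $\operatorname{err}(f)-\operatorname{err}^*\le E|[f(X)]_1-\mu(X)|$. $\square$

## 3 Ensemble of Partially Trained SVMs

Start from $\alpha_i^{(1)}=1/m$, and iterate the multiplicative update

$$f_t=\sum_i\alpha_i^{(t)}y_ik(\mathbf x_i,\cdot),\qquad\alpha_i^{(t+1)}=\frac{\alpha_i^{(t)}e^{-\eta y_if_t(\mathbf x_i)}}{\sum_j\alpha_j^{(t)}e^{-\eta y_jf_t(\mathbf x_j)}} .\tag{10}$$

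The ensemble predicts with the sign of $F_T=\eta\sum_{t=1}^Tf_t$, where $F_0=0$.

**Theorem 2.** *For a kernel (1) under Assumption A, fix $\eta\in(0,1/2]$. For every sequence $T_m\to\infty$,*

$$\sup_{T\ge T_m}\operatorname{err}(F_T)\to\operatorname{err}^*\quad\text{in probability.}$$

In particular, the stopping time may depend on the data and needs no upper limit. The proof treats small and large training losses separately.

### 3.1 Multiplicative Updates vs Gradient Descent

We first collect standard facts about (10); see also [Ji and Telgarsky, 2021]. Let $\mathcal L(F)=\frac1m\sum_ie^{-y_iF(\mathbf x_i)}$. Then $f_t=-\nabla\ln\mathcal L(F_{t-1})$. Since $k(\mathbf x,\mathbf x)=1$, the convex function $\ln\mathcal L$ has a $1$-Lipschitz gradient. Hence $\|f_t\|$ is nonincreasing, and

$$\ln\mathcal L(F_{t-1})-\ln\mathcal L(F_t)\ge\eta\langle f_{t+1},f_t\rangle+\tfrac12\|f_{t+1}-f_t\|^2\ge\eta\|f_t\|\|f_{t+1}\|.$$

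Summing and using $\|f_{t+1}\|^2\ge\rho^*$, we obtain

$$\|F_T\|\le\|\hat f\|\ln\frac1{\mathcal L(F_T)}.\tag{11}$$

In the norm $\|\cdot\|_\tau$, the iteration is gradient descent on $\mathcal L$ with steps $\delta_t=\eta\tau/(m\mathcal L(F_{t-1}))$. Smoothness of $\ln\mathcal L$, together with $\eta\le1/2$ and $\|f_t\|\le1$, gives

$$\mathcal L(F_t)/\mathcal L(F_{t-1})\le e^{-3\eta\|f_t\|^2/4}\le1-\eta\|f_t\|^2/2 .$$

In other words, each step lowers $\mathcal L$ by at least $\delta_t/2$ times the squared gradient norm. These gradient norms are nonincreasing. With $\zeta_T=\sum_{t\le T}\delta_t$, the gradient norm at $F_T$ is therefore at most $\sqrt{2/\zeta_T}$. Expanding squared distances and using convexity also gives, for $S\le T$ and any $U\in H$,

$$\|F_T-U\|_\tau^2+2(\zeta_T-\zeta_S)\big(\mathcal L(F_T)-\mathcal L(U)\big)\le\|F_S-U\|_\tau^2 .\tag{12}$$

### 3.2 The Shape of a Partially Trained Ensemble

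Call a measurable function $c(\mathbf x)$ *admissible* if it is bounded and nonnegative, and vanishes wherever $v=0$. Define

$$U_c=I\big(c(\mathbf x)(y-\mu(\mathbf x))\big),\qquad u_c(\mathbf x,y)=c(\mathbf x)(1-y\mu(\mathbf x)),\qquad\Phi(c)=E[ve^{-c}].$$

The margins of $U_c$ are $y_iU_c(\mathbf x_i)=u_c(\mathbf x_i,y_i)\ge0$. We will show that the ensemble stays close to such functions in $\|\cdot\|_\tau$ until its loss becomes small.

For real $g$, put $G=g-c\mu$. Then

$$E[e^{-u_c-Yg}\mid X=\mathbf x]=e^{-c}(\cosh G-\mu\sinh G)\ge ve^{-c}.\tag{13}$$

The right side is the infimum over $g$, and corresponds to $g=\operatorname{artanh}\mu+c\mu$. This value has the Bayes sign for every $c\ge0$. By truncation and the density of $H$, for each $\epsilon>0$ there is a fixed $g\in H$ with

$$\mathcal L(g+U_c)\le\Phi(c)+\epsilon+o_P(1).\tag{14}$$

For a bound in the other direction, let $\ell_h(t)=\min_\xi\{e^{-t-\xi}+\xi^2/(2h)\}$. This function is decreasing and nonnegative, and $e^{-t}-he^{-2t}/2\le\ell_h(t)\le e^{-t}$. Consequently, for all real $t$ and $t'$,

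$$\ell_h(u_c+y[t]_B)\le e^{-u_c-yt'}+\frac{(t-t')^2}{2h}+e^{-B}.$$

Proposition 1 now shows that, for fixed $c,h,B$ and uniformly over $V$ with bounded $\|V\|_\tau$,

$$E\ell_h\big(u_c+Y[V(X)]_B\big)\le\mathcal L(U_c+V)+\frac{\|V\|_\tau^2}{2h}+e^{-B}+o_P(1).\tag{15}$$

Let $\operatorname{prox}_h(U)$ be the minimizer of $\mathcal L(F)+\|F-U\|_\tau^2/(2h)$.

**Lemma 4.** *For every admissible $c$ and all $h,\epsilon>0$, there is an admissible $c'$ such that*

$$\Phi(c')+E[v^2(c'-c)^2]/(2h)\le\Phi(c),$$

*and $\|\operatorname{prox}_h(U_c)-U_{c'}\|_\tau\le\epsilon$ with probability tending to one.*

*Proof.* Define $q(\mathbf x)=\min_{z\in\mathbb R}\{ve^{-z}+v^2(z-c)^2/(2h)\}$. Any function of $y\in\{\pm1\}$ can be written as $\xi_y=yg'+(z-c)(1-y\mu)$, and then

$$E[\xi_Y^2\mid X=\mathbf x]=g'^2+v^2(z-c)^2 .$$

Together with (13), this shows that $E[\ell_h(u_c+Yg)\mid X=\mathbf x]\ge q(\mathbf x)$ for every real $g$.

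Since $\mathcal L(U_c)\le1$, the point $\operatorname{prox}_h(U_c)$ is within $\sqrt{2h}$ of $U_c$. By (15), with $B$ arbitrarily large, the minimum of the proximal objective is at least $Eq(X)-o_P(1)$.

Where $v>0$, the minimizer $z^*$ defining $q$ satisfies $z^*\ge c$. Put $c'=\min(z^*,K)$ there, with $K\ge\sup c$, and $c'=0$ elsewhere. As $c'$ lies between $c$ and $z^*$, convexity gives the first claim.

By (6), (14) and dominated convergence, $K$ and $g$ can be chosen so that the proximal objective at $g+U_{c'}$ is at most $Eq(X)+\epsilon^2/(8h)+o_P(1)$. The objective is $1/h$-strongly convex and $\|g\|_\tau\to0$, so the second claim follows. $\square$

**Lemma 5.** *Fix $\lambda\in(0,1)$, and put $\zeta^*=2\lambda^{-1}\ln^2(2/\lambda)$. For every $\epsilon\in(0,1)$ there is a finite set of admissible functions $c$, all with $E[v^2c^2]\le2\zeta^*$, that has the following property. With probability tending to one, for each $T\ge T_m$ with $\mathcal L(F_T)>\lambda$, some $c$ in the set satisfies*

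$$\|F_T-U_c\|_\tau\le\epsilon,\qquad\mathcal L(F_T)\le\Phi(c)+\epsilon .$$

*Proof.* By Theorem 1, we may assume that $\|\hat f\|_\tau^2\le2$. Taking $S=0$ and $U=\ln(2/\lambda)\hat f$ in (12) gives $\zeta_T\le\zeta^*$. Moreover, $\delta_t\le1/(m\lambda)$ for $t\le T$.

Suppose first that $\zeta_T\le\epsilon^2/2$, and take $c=0$. With $U=0$, (12) gives $\|F_T\|_\tau\le\epsilon$. With $U=g$, it gives $\mathcal L(F_T)\le\mathcal L(g)+\|g\|^2/(2\eta T)$. The claim follows from (14).

For larger $\zeta_T$, we compare with proximal steps, as in the theory of gradient flows [Ambrosio *et al.*, 2005]. Let $h=(\epsilon^2/32)^2$, $P_0=0$ and $P_{j+1}=\operatorname{prox}_h(P_j)$. Optimality gives, for every $U$,

$$\|P_{j+1}-U\|_\tau^2+2h\big(\mathcal L(P_{j+1})-\mathcal L(U)\big)\le\|P_j-U\|_\tau^2 .$$

Let $Q_j$ be the first $F_t$ with $\zeta_t\ge jh$. Up to time $T$, consecutive $Q_j$ are separated by $h+o(1)$ in $\zeta$. Take $U=Q_j$ above, and apply (12) from $Q_j$ to $Q_{j+1}$ with $U=P_{j+1}$. All losses involved lie in $[0,1]$, so

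$$\|Q_{j+1}-P_{j+1}\|_\tau^2\le\|Q_j-P_j\|_\tau^2+2h\big(\mathcal L(Q_j)-\mathcal L(Q_{j+1})\big)+o(1).$$

For $j=\lfloor\zeta_T/h\rfloor$, telescoping gives $\|Q_j-P_j\|_\tau^2\le2h+o(1)$. Also $\|F_T-Q_j\|_\tau^2\le2h$, by (12) with $U=Q_j$.

Proximal maps are nonexpansive. Repeated use of Lemma 4 therefore gives deterministic admissible functions $c_0=0,c_1,\dots$ such that, with probability tending to one, $\|P_j-U_{c_j}\|_\tau\le\sqrt h$ for all $j\le\zeta^*/h$. The first claim of that lemma and the Cauchy–Schwarz inequality give $E[v^2c_j^2]\le2hj\le2\zeta^*$.

Hence $\|F_T-U_{c_j}\|_\tau\le4\sqrt h\le\epsilon$. The gradient norm at $F_T$ is at most $2/\epsilon$. By convexity, $\mathcal L(F_T)\le\mathcal L(g+U_{c_j})+\epsilon/4+o(1)$ for each fixed $g$, and (14) completes the proof. $\square$

### 3.3 Consistency at Every Stopping Time

*Proof of Theorem 2.* Fix $\epsilon_0\in(0,1/2)$, and put $\lambda=e^{-1/\epsilon_0^2}$.

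*Rounds with $\mathcal L(F_T)\le\lambda$.* Let $A=-\ln\mathcal L(F_T)$ and $f=F_T/((1-\epsilon_0)A)$. By Markov's inequality, the fraction of patterns with $y_if(\mathbf x_i)<1$ is at most $e^{-\epsilon_0A}\le\epsilon_0$. By (11), $\|f\|\le\|\hat f\|/(1-\epsilon_0)$. Theorem 1 and (9) give

$$\operatorname{err}(F_T)-\operatorname{err}^*\le C\sqrt{\epsilon_0}+o_P(1),$$

uniformly over these rounds.

*Rounds with $\mathcal L(F_T)>\lambda$.* Take $c$ from Lemma 5. Apply (15) with $V=F_T-U_c$, $h=\epsilon$ and $e^B=\epsilon^{-1/3}$. By (6), $V(X)$ may be replaced by $F_T(X)$ on its left side. Thus

$$Ee^{-u_c-Y[F_T(X)]_B}\le\Phi(c)+3\epsilon^{1/3}+o_P(1).$$

Wherever $F_T\mu\le0$, the number $G=[F_T]_B-c\mu$ also satisfies $G\mu\le0$. The conditional mean in (13) is then at least $e^{-c}$. Since $1-v\ge\mu^2/2$,

$$E\big[e^{-c}\mu^2;\ F_T\mu\le0\big]\le6\epsilon^{1/3}+o_P(1).$$

For every $K>0$, admissibility and Markov's inequality give $P(c>K)\le P(0<v<K^{-1/2})+2\zeta^*/K$. The excess error is at most $E[|\mu|;F_T\mu\le0]$, and so

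$$\operatorname{err}(F_T)-\operatorname{err}^*\le P(0<v<K^{-1/2})+\frac{2\zeta^*}{K}+\sqrt{6e^K\epsilon^{1/3}}+o_P(1),$$

uniformly over these rounds. Let $\epsilon\to0$, $K\to\infty$ and $\epsilon_0\to0$, in this order. $\square$

## 4 Necessity of Slow Variation

We now turn to the other kernels satisfying (5). They include $e^{-\|\mathbf x-\mathbf x'\|^p}$ with $0<p<2$, for which any $\nu>p/2$ works. They also include the Matérn kernels, for any $\nu$ above the Matérn parameter.

**Theorem 3.** *Let the kernel (1) satisfy (5), let $d>2\nu$, and suppose that $\psi$ is not slowly varying. If $X$ has a bounded density and $P(0<|\mu(X)|<1)>0$, then $\operatorname{err}(\hat f)$ does not converge in probability to $\operatorname{err}^*$.*

Together with Theorem 1, this gives a characterization.

**Corollary.** *For a kernel (1) satisfying (5) for some $\nu$, the hard-margin SVM is consistent in every dimension, for all distributions with a bounded input density, if and only if $\psi$ is slowly varying.*

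The proof inserts a small cluster of mislabeled patterns. A consistent SVM would have to fit them one by one, but a single wide bump fits them all more cheaply.

### 4.1 A Cheap Bump

Take $a=d$, so that $mr^d=1$. Fix $\gamma>0$ with $2\nu(1+\gamma)<d$, and fix $L$ with $4e^5\epsilon_L\le1$. Lemmas 2 and 3 give $\|\hat f\|_\tau=O_P(1)$. Summing (5) over dyadic intervals gives, for every $p>\nu$,

$$\int\min\{1,(sr^2)^p\}\,dM(s)\le C\tau .\tag{16}$$

As $\bar M$ is not slowly varying, there are $\kappa>0$ and arbitrarily large $s$ with $\bar M(2s)\le(1-\kappa)\bar M(s)$. Choosing $m$ with $r^{-2}\le s\le2r^{-2}$, we get an infinite sequence of sample sizes for which

$$\tau':=M\big((r^{-2},4r^{-2}]\big)\ge\kappa\tau .\tag{17}$$

We work along this sequence.

By symmetry, assume that $P(0<\mu(X)<1)>0$. Choose a bounded set $\Omega$ of positive Lebesgue measure on which $\mu>0$ and the densities of both classes are bounded away from zero. Let $Z$ be uniform on $\Omega$ and independent of the training set.

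Let $\Pi$ be the space of polynomials of degree less than $d$, and put $D=\dim\Pi$. Call $D$ disjoint balls *unisolvent* if interpolation from $\Pi$, at one point of each ball, is uniquely solvable with uniformly bounded Lagrange polynomials. Any open set contains such balls: take small neighborhoods of $D$ points in general position for $\Pi$.

**Lemma 6.** *There are constants $A$ and $p_0>0$ such that, for all large $m$ in the sequence, the following hold together with probability at least $p_0$.*

*(a) $\hat f\le A$ on $B(Z,r)$.*

*(b) Some $b\in H$ vanishes at every $\mathbf x_i$, is at least $1$ on $B(Z,r)$, and has $\|b\|^2\le A/\tau$.*

*Proof.* Fix unisolvent balls $O_1,\dots,O_D$ in the shell $2<\|\mathbf z\|<4$. Let $\mathcal E$ be the event that $B(Z,2r)$ contains no training pattern, while each $Z+rO_j$ contains patterns of both classes. The first ball has probability at most $C/m$. By the Lebesgue density theorem, for almost every $Z$, each of the $2D$ labeled regions has probability of order $1/m$. Hence $\liminf P(\mathcal E)>0$.

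(a) Let $g_s=\sum_i\beta_iy_ie^{-s\|\cdot-\mathbf x_i\|^2}$, and let $\|g_s\|_s$ be its norm for the Gaussian kernel with parameter $s$. Then $\hat f=\int g_s\,dM$ and $\|\hat f\|^2=\int\|g_s\|_s^2\,dM$. Split the first integral at $r^{-2}$ into $f_{\rm lo}+f_{\rm hi}$.

We have $|f_{\rm hi}(\mathbf x)|\le\tau\sum_i\beta_ie^{-\|\mathbf x-\mathbf x_i\|^2/r^2}$. The mean over $Z$ of its supremum on $B(Z,4r)$ is therefore at most $C\tau r^d\sum_i\beta_i=C\|\hat f\|_\tau^2$.

The Gaussian kernel has Fourier transform $(\pi/s)^{d/2}e^{-\|\boldsymbol\omega\|^2/(4s)}$. By Plancherel's identity, the derivatives of order $d$ satisfy $\int|\nabla^dg_s|^2\le Cs^{d/2}\|g_s\|_s^2$. The Minkowski and Cauchy–Schwarz inequalities, followed by (16), give

$$\int|\nabla^df_{\rm lo}|^2\le C\|\hat f\|^2\int_{s\le r^{-2}}s^{d/2}dM\le Cr^{-2d}\|\hat f\|_\tau^2 .$$

By the Bramble–Hilbert lemma and Sobolev embedding [Brenner and Scott, 2008], some $Q\in\Pi$ satisfies

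$$\sup_{B(Z,4r)}|f_{\rm lo}-Q|^2\le Cr^d\int_{B(Z,4r)}|\nabla^df_{\rm lo}|^2 .$$

The mean of the right side over $Z$ is at most $C\|\hat f\|_\tau^2$. Thus $W=\sup_{B(Z,4r)}|\hat f-Q|$ is $O_P(1)$.

On $\mathcal E$, the continuous function $\hat f$ has a zero in each $Z+rO_j$. At these zeros $|Q|\le W$. Unisolvence gives $|\hat f|\le CW$ on $B(Z,r)$.

(b) Put

$$b_0(\mathbf x)=\frac{2e^4}{\tau'}\int_{(r^{-2},4r^{-2}]}e^{-s\|\mathbf x-Z\|^2}dM(s).$$

Then $b_0\ge2$ on $B(Z,r)$, and $\|b_0\|^2\le C/\tau$ by (17). Also $b_0\le\omega:=2e^5e^{-\|\cdot-Z\|/r}$. Let $b=b_0-Ib_0$, which vanishes at every $\mathbf x_i$.

By Lemma 2, the coefficients of $Ib_0$ satisfy $|\theta_i|\le2\omega(\mathbf x_i)$. On $\mathcal E$, Lemma 1 then gives $|Ib_0|\le4e^5\epsilon_L\le1$ on $B(Z,r)$. The mean of $\|Ib_0\|^2$ over $Z$ is at most $Cr^d\sum_i1/\tau_i$. By Lemma 3, $\tau\|b\|^2=O_P(1)$.

Finally, choose $A$ so large that the two $O_P(1)$ bounds fail with total probability less than half of $\liminf P(\mathcal E)$. $\square$

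### 4.2 Inserting Mislabeled Patterns

*Proof of Theorem 3.* Suppose that the SVM is consistent, and write $\hat f_n$ for the SVM on $n$ patterns. Since $\mu>0$ on $\Omega$, the event $\mathcal B_n=\{X\in\Omega,\ \hat f_n(X)<0\}$ has probability tending to zero.

Fix $N>D$. Let $O'_1,\dots,O'_D$ be unisolvent balls inside the unit ball, and let $O'_j$ be the unit ball for $D<j\le N$. Given $Z$, draw $Z_j$ independently and uniformly from $Z+rO'_j$. Let $f^j$ be the SVM after adding $(Z_1,-1),\dots,(Z_j,-1)$ to the training set, so that $f^0=\hat f$. For $i\le j$, let $f^{j,i}$ be the SVM on the same data with $Z_i$ left out.

We claim that, with probability tending to one,

$$f^{j,i}(Z_i)\ge0\quad\text{for all }1\le i\le j\le N.\tag{18}$$

All the $Z_j$ lie in $\Omega$ with probability tending to one. The joint density of $Z_1,\dots,Z_j$ is at most $Cm^{j-1}$, and it vanishes unless these points are within $2r$ of each other. On $\Omega$, the density of the negative class is bounded below. With $n=m+j-1$, it follows that

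$$P\big(f^{j,i}(Z_i)<0\big)\le Cm^{j-1}P\big(\mathcal B_n,\ \mathbf x_{m+1},\dots,\mathbf x_n\in B(X,2r)\big)+o(1).$$

By exchangeability, the first term on the right is at most $CE[1_{\mathcal B_n}N_X^{j-1}]$, where $N_X$ counts the training inputs in $B(X,2r)$. Given $X$, this count is binomial with bounded mean. The Cauchy–Schwarz inequality proves (18).

On the event (18), each inserted constraint is active, so $f^j(Z_i)=-1$ for $i\le j$. For $D\le j<N$, the difference $\Delta_j=f^{j+1}-f^j$ therefore vanishes at $Z_1,\dots,Z_D$, while $\Delta_j(Z_{j+1})\le-1$.

Let $\varsigma$ be the signed measure representing the error at $Z_{j+1}$ of Lagrange interpolation at $Z_1,\dots,Z_D$. It annihilates $\Pi$, and its total variation is bounded independently of $N$. For integers $0\le p<d$, every monomial of $\|\mathbf x-\mathbf x'\|^{2p}$ has degree less than $d$ in $\mathbf x$ or in $\mathbf x'$. Taylor expansion thus gives

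$$\iint e^{-s\|\mathbf x-\mathbf x'\|^2}d\varsigma\,d\varsigma\le C\min\{1,(sr^2)^d\}.$$

By (16),

$$1\le\Big(\int\Delta_j\,d\varsigma\Big)^2\le\|\Delta_j\|^2\iint k\,d\varsigma\,d\varsigma\le C_1\tau\|\Delta_j\|^2,$$

where $C_1$ does not depend on $N$. The feasible sets are convex and nested, so $\|f^{j+1}\|^2\ge\|f^j\|^2+\|\Delta_j\|^2$. Hence

$$\|f^N\|^2\ge\|\hat f\|^2+\frac{N-D}{C_1\tau}.$$

On the event of Lemma 6, the function $\hat f-(A+1)b$ satisfies all $m+N$ constraints. Moreover, $\langle\hat f,b\rangle=\sum_i\beta_iy_ib(\mathbf x_i)=0$. Hence

$$\|f^N\|^2\le\|\hat f\|^2+\frac{(A+1)^2A}{\tau}.$$

For large $m$ in the sequence, the two events intersect. Choosing $N>D+C_1(A+1)^2A$ gives a contradiction. $\square$

## 5 Conclusion

With a slowly varying Gaussian mixture such as (2), neither a soft margin nor early stopping is needed for consistency on inputs with a bounded density. The hard-margin SVM attains the Bayes error in the limit, and so does the ensemble at every diverging stopping time. Among mixtures of finite smoothness $\nu$, and in dimension $d>2\nu$, these are the only kernels for which the SVM has this property.

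Three limitations remain. We prove no rates, and convergence with (2) may well be much slower than that of a tuned soft-margin SVM. The converse does not cover $d\le2\nu$, nor kernels that violate (5), such as the Gaussian. Finally, Theorem 2 uses a fixed learning rate of at most $1/2$, and does not cover the adaptive rule of Tsang and Kwok.
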